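\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\T{\mathbb{T}}
\def\U{\mathcal{U}}
\def\la{\langle}
\def\ra{\rangle}
\def\lm{\lambda}
\def\Lm{\Lambda}
\def\oz{\bar z}
\def\ou{\bar u}
\def\oy{\bar y}
\def\sgn{\mathop{\rm sgn}}
\def\h{\hfill\Box}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{center}
{\bf DIMENSION-FREE REGULARITY AND DISCRETIZATION RATES\\ FOR CONTROLLED PLAY-AND-STOP PROCESSES\\ WITH SMOOTH VELOCITY-CONVEX COSTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} We study Bolza problems without endpoint constraints for a perturbed sweeping process whose moving set is a controlled translate of an arbitrary closed convex subset of a Hilbert space. The data are Lipschitzian, and the running cost is convex with Lipschitz gradient in the velocities of the state and of the controls. If it is uniformly convex with condition number $\kappa$, then the velocity of every $W^{1,2}$-local minimizer has fractional smoothness of order $\gamma=c_0/\kappa$, where $c_0$ is an absolute constant. The explicit Euler and catching-up approximations with $k$ steps, localized around the minimizer, then converge at the rate $k^{-\gamma}$ in value and, with the usual proximal term, in $W^{1,2}$. Without uniform convexity the values converge at the rate $1/\log k$. For strong local minimizers the constants depend neither on the set nor on the dimension. Linear-quadratic problems on orthants show that the order $1/\kappa$ of the exponent and the rate $1/\log k$ cannot be improved. The estimates extend to the constraint $|u(t)|=r$ under a transversality condition, whose constant enters the exponent.\\
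{\em Key words and phrases.} Controlled sweeping process, Play-and-stop operator, Regularity of minimizers, Discrete approximations, Error estimates, Fractional Sobolev spaces.\\
{\em 2020 Mathematics Subject Classification.} Primary: 49M25, 49N60; Secondary: 47J40, 49J53.}

\section{Introduction and Problem Formulation}

Moreau's {\em sweeping process} \cite{mor} is the differential inclusion $-\dot x(t)\in N(x(t);C(t))$, where $C(t)$ is a moving convex subset of a Hilbert space $X$ and
\[
N(x;C):=\big\{v\in X\big|\;\la v,w-x\ra\le 0\mbox{ for all }w\in C\big\}\ \mbox{ if }x\in C,\qquad N(x;C):=\emptyset\ \mbox{ otherwise}.
\]
Controls have been placed in an additive perturbation \cite{et}, in a coupled differential equation \cite{bk}, and in the moving set \cite{chhm}. Cao and Mordukhovich \cite{cm} combined the first and the last of these in the system
\begin{equation}\label{sw}
-\dot x(t)\in N\big(x(t);C+u(t)\big)+f\big(x(t),a(t)\big)\ \mbox{ a.e. }t\in[0,T],\qquad x(0)=x_0,
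\end{equation}
which is a perturbed {\em play-and-stop operator} of hysteresis theory \cite{kr}. By an {\em arc} we mean a $W^{1,2}$ function $z=(x,u,a)$ on $[0,T]$ with $x(0)=x_0$, and by a {\em process} an arc satisfying \eqref{sw}. Problem $(P)$ is to
\begin{equation}\label{cost}
\mbox{minimize }\ J[z]:=\varphi\big(z(0),z(T)\big)+\int_0^T\ell\big(t,z(t),\dot z(t)\big)\,dt
\end{equation}
over all processes. Problem $(P^r)$ has the additional constraint $|u(t)|=r>0$ on $[0,T]$ imposed in \cite{cm}. In that paper $C$ is a polyhedral cone in $\R^n$. Here it is any nonempty closed convex set, possibly with empty interior.

The {\em method of discrete approximations} \cite{m95} replaces such a problem by finite-difference ones. Its use in \cite{cm} rests on a hypothesis about the unknown minimizer: roughly, its velocity has bounded variation. The resulting bound on the distance between discrete and continuous trajectories involves this variation but, remarkably, not the set $C$. This suggests two questions. Does optimality itself force some regularity of the velocity? And do the discrete problems approximate $(P)$ at a rate that is independent of $C$ and of the dimension?

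Bounded variation of the optimal velocities is still assumed in the recent work \cite{cmnp}, where it gives an $O(k^{-1/2})$ approximation of the given velocities by discrete ones. Colombo and Gidoni \cite{cg} approximate trajectories without this assumption when the set is a fixed polyhedron and the control acts in the perturbation. Rates for discrete {\em states} with given inputs are known \cite{bv,w}, and so is fractional differentiability of velocities in plasticity with given regular loads \cite{bfs}. Estimates of the states suffice to compare optimal values for the catching-up scheme when $\ell$ does not involve $\dot x$. They do not control the Bolza cost \eqref{cost}, because smoothing a control changes $\dot x$ in a way that may raise the cost. Error estimates in smooth optimal control, such as \cite{dh}, use independence of active constraints and second-order sufficient conditions, which have no evident analogue for a general convex set.

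Our {\em main goal} is to answer both questions. Assume that the data are Lipschitzian and that the Hessian of $\ell$ in $\dot z$ lies between $\lm I$ and $\Lm I$ in the sense of (H2) below. We prove the following for $(P)$.
\begin{itemize}
\item If $\lm>0$, then the velocity of every $W^{1,2}$-local minimizer has $L^2$ modulus of continuity $O(\delta^\gamma)$ with $\gamma=c_0\lm/\Lm$. The localized discrete problems converge at the rate $k^{-\gamma}$ in value and, with the proximal term of \cite{cm}, in $W^{1,2}$ (Theorems~\ref{T:reg} and \ref{T:main}).
\item If $\lm=0$, then the localized discrete values converge at the rate $1/\log k$ (Theorem~\ref{T:main}).
\item For strong local minimizers these estimates are uniform over all sets and all dimensions. As uniform estimates they are sharp, up to the absolute constant $c_0$ in the first case (Theorem~\ref{T:sharp}).
\end{itemize}
In particular, no positive order of smoothness is common to all uniformly convex linear-quadratic problems, and bounded variation may fail in $\ell^2$. The estimates extend to $(P^r)$ under a transversality condition (Theorem~\ref{T:sphere}). To our knowledge these results are new also for the polyhedral cones of \cite{cm}.

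The key observation is that, in suitable coordinates, the periodic processes are fixed by a Lipschitz retraction of $H^{1/2}\times H^{-1/2}$ that commutes with time shifts. We smooth an arc at a scale $\tau$ and apply this retraction. Smoothing gains the energy of {\em all} frequencies above $1/\tau$, while the retraction loses only the energy of frequencies {\em near} $1/\tau$. Several ingredients are classical. The retraction comes from Minty's parametrization of monotone graphs \cite{minty}, and half-order time derivatives have a long history in parabolic theory \cite{kap}. Our gap functional is of the Brezis--Ekeland type \cite{be}; see \cite{gv} for sweeping processes. The absorption argument is in the spirit of \cite{mey,wid}. The idea of prescribing $x-u$ and letting $u$ absorb the error is taken from the proof of \cite[Theorem~3.1]{cm}.

Section~2 states the assumptions, and Section~3 compares discrete and continuous feasible solutions. Section~4 constructs the smoothed processes, which yield regularity in Section~5 and error estimates in Section~6. Section~7 contains the examples, and Section~8 lists what remains open.

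\section{Standing Assumptions and Preliminaries}

Let $X$ and $A$ be real separable Hilbert spaces. Arcs take values in $Z:=X\times X\times A$, and $|\cdot|$ denotes the Hilbert norm in each of these spaces. We put
\[
\|z\|_W:=\|z\|_\infty+\|\dot z\|_{L^2},\qquad \omega(g;\delta)^2:=\sup_{0<\xi\le\min\{\delta,T\}}\int_0^{T-\xi}|g(t+\xi)-g(t)|^2dt.
\]
Fix a feasible process $\oz$ and a number $\epsilon>0$, and let $\U(\rho,R)$ be the set of arcs with $\|z-\oz\|_\infty\le\rho$ and $\|\dot z-\dot\oz\|_{L^2}\le R$. We call $\oz$ an {\em intermediate local minimizer} (i.l.m.) if it minimizes $J$ among the feasible processes in $\U(\epsilon,\epsilon)$. It is a {\em strong local minimizer} if it does so in $\U(\epsilon,\infty)$. The following is assumed throughout.

\medskip
{\bf(H1)} The set $C\subset X$ is nonempty, closed and convex. The mapping $f\colon X\times A\to X$ is Lipschitz continuous with constant $K$, and $|f(0,0)|\le K$.

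{\bf(H2)} The function $\ell(t,z,\cdot)$ is differentiable on $Z$, and there are $\Lm>0$ and $\lm\in[0,\Lm]$ such that
\begin{equation}\label{conv}
\frac\lm2|q|^2\le\ell(t,z,w+q)-\ell(t,z,w)-\la\nabla_w\ell(t,z,w),q\ra\le\frac\Lm2|q|^2\quad\mbox{for all }w,q\in Z.
\end{equation}

{\bf(H3)} The function $\varphi$ is Lipschitz continuous with constant $M$, and
\[
|\ell(t,z,w)|\le M(1+|w|^2),\qquad|\ell(t,z,w)-\ell(t',z',w)|\le M(1+|w|^2)\big(|t-t'|+|z-z'|\big).
\]

Conditions (H2) and (H3) are needed only in the tube $|z-\oz(t)|\le\epsilon$. They imply that $\nabla_w\ell$ is $\Lm$-Lipschitz in $w$ and that $|\nabla_w\ell|\le5M(1+|w|)$. Hence $J$ is Lipschitz continuous for $\|\cdot\|_W$ on each $\U(\epsilon,R)$ with $R<\infty$. No convexity in $z$ is assumed.

A constant is called {\em structural} if it depends only on $T,K,M,\lm,\Lm,\epsilon$, an upper bound for $\|\oz\|_W$, and the radius $R$ when one is given. Unless stated otherwise, $c$ denotes positive structural constants that may change from line to line. A linear change of time preserves $\lm/\Lm$, so in the proofs of Sections~4--6 we take $T=\pi$.

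To an arc $z$ we attach its {\em triple} $(y,\eta,a)$ and its {\em reduced velocity} $p$ by
\[
y:=x-u,\qquad\eta:=-\dot x-f(x,a),\qquad p:=(\dot y,\eta,\dot a).
\]
With $B(v,\eta,b):=(-\eta,-\eta-v,b)$ and $F(z):=(f(x,a),f(x,a),0)$ we have
\begin{equation}\label{B}
\dot z=Bp-F(z),\qquad\tfrac13|w|^2\le|Bw|^2\le3|w|^2.
\end{equation}
The {\em gap} of $z$ is
\begin{equation}\label{gap}
\Delta[z]:=\int_0^T\sup_{w\in C}\la\eta(t),w-y(t)\ra\,dt\in[0,\infty]
\end{equation}
if $y(t)\in C$ for all $t$, and $\Delta[z]:=\infty$ otherwise. Inclusion \eqref{sw} says that $\eta(t)\in N(y(t);C)$ a.e., which is equivalent to $\Delta[z]=0$.

\begin{proposition}{\bf(arcs and their triples).}\label{P:triple} Every $(y,\eta,a)\in W^{1,2}\times L^2\times W^{1,2}$ is the triple of exactly one arc. Any two arcs satisfy
\begin{align}
\|z-z'\|_\infty&\le c\Big(\|y-y'\|_\infty+\|a-a'\|_\infty+\sup_t\Big|\int_0^t(\eta-\eta')\Big|\Big),\label{st1}\\
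\|\dot z-\dot z'\|_{L^2}&\le c\big(\|p-p'\|_{L^2}+\|z-z'\|_\infty\big).\label{st2}
\end{align}
Every process satisfies $\la\dot y(t),\eta(t)\ra=0$ a.e.
\end{proposition}
{\bf Proof.} Solve $\dot x=-\eta-f(x,a)$ with $x(0)=x_0$ and put $u:=x-y$. Gronwall's lemma for the integrated equation gives \eqref{st1}, and \eqref{B} gives \eqref{st2}. For a process and a.e.\ $t$, the function $t'\mapsto\la y(t'),\eta(t)\ra$ has a maximum at $t'=t$ and is differentiable there. $\h$

\section{Discrete Approximations of Feasible Solutions}

Let $k\ge2$, $h:=T/k$, $t_j:=jh$, and $I_j:=[t_j,t_{j+1}]$. A {\em discrete process} is an arc that is affine on each $I_j$ and whose nodal values satisfy $y_j=x_j-u_j\in C$ for $j=0,\ldots,k$ and
\begin{equation}\label{scheme}
\eta_j:=-\frac{x_{j+1}-x_j}{h}-f(x_j,a_j)\in N(y_{j+\iota};C),\qquad j=0,\ldots,k-1.
\end{equation}
Here $\iota=0$ gives the {\em explicit scheme} of \cite{cm}, and $\iota=1$ gives Moreau's {\em catching-up scheme}. Our results hold for both unless we say otherwise. The discrete cost is
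\[
J_k[z]:=\varphi(z_0,z_k)+h\sum_{j=0}^{k-1}\ell\Big(t_j,z_j,\frac{z_{j+1}-z_j}{h}\Big).
\]
In this section $c$ may also depend on an upper bound for $\|z\|_W$.

\begin{proposition}{\bf(discrete processes have small gaps).}\label{P:gap} Let $z$ be a discrete process, let $\eta^k$ be the step function with the values $\eta_j$, and let $\hat z$ be the arc with the triple $(y,\eta^k,a)$. Then $\|\hat z-z\|_W\le c\sqrt h$ and $\Delta[\hat z]\le ch$. If $\|z-\oz\|_\infty\le\epsilon$, then also $|J_k[z]-J[z]|\le c\sqrt h$.
\end{proposition}
{\bf Proof.} On $I_j$ we have $|z(t)-z_j|\le c\sqrt h$. This gives the last assertion by (H3). It also gives $\|\eta-\eta^k\|_\infty\le c\sqrt h$, and so the first assertion follows from Proposition~\ref{P:triple}. By \eqref{scheme}, the integrand of $\Delta[\hat z]$ equals $\la\eta_j,y_{j+\iota}-y(t)\ra\le h|\eta_j||\dot y(t)|$ on $I_j$. It remains to apply the Cauchy--Schwarz inequality. $\h$

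\begin{theorem}{\bf(strong approximation of an arbitrary process).}\label{T:feas} For every process $z$ there is a discrete process $z^k$ with $z^k(0)=z(0)$ and
\[
\|z^k-z\|_W^2\le c\,\Omega,\qquad\mbox{where }\ \Omega:=\omega(\dot z;h)+\sqrt h.
\]
\end{theorem}
{\bf Proof.} Note that $\Omega\le c$ and, by \eqref{B}, that $\omega(p;h)\le c\Omega$. If $g^h$ is the step function formed by the means of $g$ over the intervals $I_j$, then
\begin{equation}\label{mean}
\|g-g^h\|_{L^2}^2=\frac1h\sum_j\iint_{t_j<t<t'<t_{j+1}}|g(t')-g(t)|^2dt\,dt'\le\omega(g;h)^2.
\end{equation}
Put $y_0:=y(0)$. Let $y_{j+1}$ be the projection of $y_j+\int_{I_j}(\dot y+\eta)$ onto $C$, and write the latter vector as $y_{j+1}+h\zeta_j$. Then $\zeta_j\in N(y_{j+1};C)$. The errors $e_j:=y_j-y(t_j)$ satisfy
\[
e_{j+1}-e_j=\int_{I_j}\big(\eta(t)-\zeta_j\big)dt,\qquad\la e_{j+1},\zeta_j\ra\ge0.
\]
For a.e.\ $t\in I_j$, the inclusion $\eta(t)\in N(y(t);C)$ and the identity $\la\dot y,\eta\ra=0$ give
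\[
\la e_{j+1},\eta(t)\ra\le\la y(t)-y(t_{j+1}),\eta(t)\ra=\int_t^{t_{j+1}}\la\dot y(t'),\eta(t')-\eta(t)\ra\,dt'.
\]
Since $e_0=0$, integration and summation yield
\[
\frac12\sum_j|e_{j+1}-e_j|^2\le\sum_j\la e_{j+1},e_{j+1}-e_j\ra\le h\|\dot y\|_{L^2}\,\omega(\eta;h)\le ch\Omega.
\]
Let $y^k$ and $a^k$ be the piecewise affine interpolants of $y_j$ and $a(t_j)$, and let $\zeta$ be the step function with the values $\zeta_j$. The last estimate and \eqref{mean} show that $\|(\dot y^k,\zeta,\dot a^k)-p\|_{L^2}^2\le c\Omega$.

If $\iota=1$, take $\eta_j:=\zeta_j$. If $\iota=0$, take $\eta_0:=0$ and $\eta_j:=\zeta_{j-1}$ for $j\ge1$. In the second case
\[
\|\eta^k-\eta\|_{L^2}\le\|\zeta-\eta\|_{L^2}+\omega(\eta;h)+\|\eta\|_{L^2(0,h)}.
\]
To bound the last term, put $g(t):=(1-t/T)|\eta(t)|^2$ on $[0,T]$ and $g(t):=0$ for $t>T$. Then
\[
\frac12\int_0^h|\eta|^2\le\int_0^hg=\int_0^T\big(g(t)-g(t+h)\big)dt\le\frac hT\|\eta\|_{L^2}^2+2\|\eta\|_{L^2}\,\omega(\eta;h)\le c\Omega.
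\]
Thus $\|\eta^k-\eta\|_{L^2}^2\le c\Omega$ in both cases. The formulas $x_{j+1}:=x_j-h(\eta_j+f(x_j,a(t_j)))$ and $u_j:=x_j-y_j$ now define a discrete process $z^k$, and $\|z^k\|_W\le c$ by the discrete Gronwall lemma. Propositions~\ref{P:triple} and \ref{P:gap} complete the proof. $\h$

\section{Smoothing within the Sweeping Dynamics}

Let $\T:=\R/2\pi\mathbb Z$ and $[n]:=\max\{1,|n|\}$. For functions on $\T$ with values in a Hilbert space we use the Sobolev spaces $H^\sigma$ with the norms
\[
\|g\|_\sigma^2:=2\pi\sum_{n\in\mathbb Z}[n]^{2\sigma}|\hat g_n|^2.
\]
Thus $\|\cdot\|_0$ is the $L^2$ norm, and $|\int_\T\la g,g'\ra|\le\|g\|_{1/2}\|g'\|_{-1/2}$. The Fourier multiplier $D$ with symbol $[n]$ is an isometry of $H^\sigma$ onto $H^{\sigma-1}$, and $(g,g')_{1/2}=\int_\T\la Dg,g'\ra$ for $g\in H^1$. Parseval's identity gives
\begin{equation}\label{doug}
\|g\|_{1/2}^2=2\pi|\hat g_0|^2+\frac1{2\pi}\int_{-\pi}^\pi\frac{\|g(\cdot+\xi)-g\|_0^2}{4\sin^2(\xi/2)}\,d\xi,\qquad\|g(\cdot+\xi)-g\|_0^2\le2|\xi|\,\|g\|_{1/2}^2.
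\end{equation}
Termwise integration and the Cauchy--Schwarz inequality give
\begin{equation}\label{emb}
\|g\|_\infty+\sup_{0\le t\le2\pi}\Big|\int_0^tDg\Big|\le c\sum_n|\hat g_n|\le c\|g\|_{3/4}\le c\|g\|_{1/2}^{1/2}\|g\|_1^{1/2}.
\end{equation}

The set $\mathcal C:=\{y\in H^{1/2}\,|\;y(t)\in C\mbox{ a.e.}\}$ is nonempty, closed and convex. Let $\Pi$ be the metric projection onto $\mathcal C$ {\em in the norm of $H^{1/2}$}, and define the correction
\[
\mathcal E(y,\eta):=\Pi(y+D^{-1}\eta)-y,\qquad(y,\eta)\in H^{1/2}\times H^{-1/2}.
\]
The retraction mentioned in Section~1 sends $(y,\eta)$ to $(y+e,\eta-De)$ with $e=\mathcal E(y,\eta)$. Unlike the solution map of \eqref{sw}, it is not causal.

\begin{proposition}{\bf(properties of the correction).}\label{P:ret} The following assertions hold.

{\bf(i)} $\|\mathcal E(y,\eta)-\mathcal E(y',\eta')\|_{1/2}^2\le\|y-y'\|_{1/2}^2+\|\eta-\eta'\|_{-1/2}^2$.

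{\bf(ii)} If $y\in\mathcal C$ and $\eta\in L^2$, then $\|\mathcal E(y,\eta)\|_{1/2}^2\le\int_\T\sup_{w\in C}\la\eta(t),w-y(t)\ra\,dt$.

{\bf(iii)} If $y\in H^{3/2}$ and $\eta\in H^{1/2}$, then $e:=\mathcal E(y,\eta)$ belongs to $H^{3/2}$ and satisfies
\[
\|\dot e\|_{1/2}^2\le\|\dot y\|_{1/2}^2+\|\eta\|_{1/2}^2,\qquad\eta(t)-De(t)\in N\big(y(t)+e(t);C\big)\ \mbox{ a.e.}
\]
\end{proposition}
{\bf Proof.} With $b:=D^{-1}\eta$ we have $2\mathcal E(y,\eta)=(2\Pi-I)(y+b)+(b-y)$. The reflection $2\Pi-I$ is nonexpansive, so (i) follows from the parallelogram law.

For $\eta\in L^2$ and $e:=\mathcal E(y,\eta)$, the projection is characterized by $y+e\in\mathcal C$ and
\begin{equation}\label{vi}
\big(D^{-1}\eta-e,\,g-y-e\big)_{1/2}\le0\quad\mbox{for all }g\in\mathcal C.
\end{equation}
If $y\in\mathcal C$, the choice $g=y$ gives $\|e\|_{1/2}^2\le\int_\T\la\eta,(y+e)-y\ra$. This proves (ii).

Time shifts are isometries of $H^{1/2}$ that preserve $\mathcal C$, so they commute with $\mathcal E$. In the setting of (iii), assertion (i) therefore gives
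\[
\|e(\cdot+\xi)-e\|_{1/2}^2\le\xi^2\big(\|\dot y\|_{1/2}^2+\|\eta\|_{1/2}^2\big).
\]
Divide by $\xi^2$ and let $\xi\to0$. Fatou's lemma for the Fourier series yields the estimate of $\dot e$. In particular $De\in L^2$, and \eqref{vi} becomes $\int_\T\la\eta-De,g-y-e\ra\le0$. Insert $g=y+e+\chi\cdot(w-y-e)$, where $\chi\colon\T\to[0,1]$ is smooth and $w$ runs through a countable dense subset of $C$. This gives the pointwise inclusion. $\h$

\medskip
Let $z$ be an arc on $[0,\pi]$ with $\Delta[z]<\infty$. We extend its triple to $\T$ by putting $\eta:=0$ on $(\pi,2\pi)$ and letting $y$ and $a$ return affinely to their initial values. Then $y\in\mathcal C$, and the integral in Proposition~\ref{P:ret}(ii) equals $\Delta[z]$. The extended $p$ is constant on $(\pi,2\pi)$, depends linearly on the original one, and satisfies $\|p\|_0^2\le2\|p\|_{L^2(0,\pi)}^2$. For $\tau>0$ define
\begin{equation}\label{ET}
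E_z(\tau):=2\pi\sum_n\frac{\tau^2n^2}{1+\tau^2n^2}|\hat p_n|^2,\qquad\Theta_z(\tau):=2\pi\sum_n\frac{\tau|n|}{1+\tau^2n^2}|\hat p_n|^2.
\end{equation}
These are the energies of $p$ above and near the frequency $1/\tau$, respectively.

\begin{theorem}{\bf(smoothed competitors).}\label{T:smooth} Given $R>0$, there is a structural $\tau_0\in(0,1]$ with the following property. If $z\in\U(\epsilon/2,2R)$, $0<\tau\le\tau_0$, and $\Delta[z]\le\tau$, then there is a process $z^\tau$ such that
\begin{align}
&\|z^\tau-z\|_\infty\le c\tau^{1/4}\le\epsilon/4,\qquad\omega(\dot z^\tau;\delta)^2\le c\delta/\tau\ \mbox{ for all }\delta>0,\label{s1}\\
&\|\dot z^\tau-\dot z\|_{L^2}^2\le c\big(E_z(\tau)+\Theta_z(\tau)+\Delta[z]/\tau+\tau^{1/2}\big),\label{s2}\\
&J[z^\tau]+\frac\lm6E_z(\tau)\le J[z]+8\Lm\,\Theta_z(\tau)+c\big(\Delta[z]/\tau+\tau^{1/12}\big).\label{s3}
\end{align}
\end{theorem}
{\bf Proof.} We proceed in four steps.

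{\bf Step 1:} {\em Smoothing and correction.} A tilde denotes convolution with the probability density $(2\tau)^{-1}\exp(-|\xi|/\tau)$ on $\R$, whose Fourier multiplier is $(1+\tau^2n^2)^{-1}$. Put
\[
e:=\mathcal E(\tilde y,\tilde\eta),\qquad(y^\tau,\eta^\tau,a^\tau):=(\tilde y+e,\tilde\eta-De,\tilde a).
\]
The corresponding reduced velocity is $p^\tau=\tilde p+q$ with $q:=(\dot e,-De,0)$. Write $\alpha_1:=\|e\|_{1/2}$ and $\alpha_2:=\|\tilde p\|_{1/2}$. The function $y-\tilde y$ has mean zero, so its $H^{1/2}$ norm equals the $H^{-1/2}$ norm of its derivative. Hence Proposition~\ref{P:ret} gives
\[
\alpha_1\le\Delta[z]^{1/2}+\|p-\tilde p\|_{-1/2},\qquad\|\dot e\|_{1/2}\le\alpha_2.
\]
Comparing Fourier coefficients, we find that
\[
\tau^{-1}\|p-\tilde p\|_{-1/2}^2+\tau\|\tilde p\|_{1/2}^2=\Theta_z(\tau)+2\pi\tau|\hat p_0|^2.
\]
Consequently
\begin{equation}\label{Gam}
\alpha_1\alpha_2\le\frac{\alpha_1^2}{2\tau}+\tau\alpha_2^2\le\Gamma:=\Theta_z(\tau)+\frac{\Delta[z]}\tau+2\pi\tau|\hat p_0|^2.
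\end{equation}
Since $\Gamma\le c$, we have $\alpha_1^2\le c\tau$ and $\alpha_2^2\le c/\tau$. Moreover, $\|\dot e\|_0^2\le\|\dot e\|_{-1/2}\|\dot e\|_{1/2}\le\alpha_1\alpha_2$ and $\|De\|_0^2\le\|\dot e\|_0^2+\alpha_1^2$. Therefore
\begin{equation}\label{q}
\|q\|_{-1/2}\le\sqrt2\,\alpha_1,\qquad\|q\|_0^2\le2\Gamma+c\tau,\qquad\|q\|_{1/2}^2\le2\alpha_2^2+\alpha_1^2\le c/\tau.
\end{equation}

{\bf Step 2:} {\em The process $z^\tau$.} Let $z^\tau$ be the arc whose triple is the restriction of $(y^\tau,\eta^\tau,a^\tau)$ to $[0,\pi]$. It is a process by Proposition~\ref{P:ret}(iii). The functions $y$, $a$, and $\int_0^t\eta$ are $1/2$-H\"older continuous with a structural constant, so convolution changes them by at most $c\sqrt\tau$. Applying \eqref{emb} to $e$, we obtain
\begin{equation}\label{prim}
\|y^\tau-y\|_\infty+\|a^\tau-a\|_\infty+\sup_{0\le t\le2\pi}\Big|\int_0^t(p^\tau-p)\Big|\le c\tau^{1/4}.
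\end{equation}
The first estimate in \eqref{s1} now follows from \eqref{st1} if $\tau_0$ is small. Estimate \eqref{s2} follows from \eqref{st2}, \eqref{q}, and $\|p-\tilde p\|_0^2\le E_z(\tau)$. In particular $\|z^\tau\|_W\le c$, so $F(z^\tau)$ is $1/2$-H\"older continuous with a structural constant. Since $\|p^\tau\|_{1/2}^2\le c/\tau$, the second estimate in \eqref{s1} follows from \eqref{B} and \eqref{doug}.

{\bf Step 3:} {\em Freezing the state.} Put $L^0(t,w):=\ell(t,z(t),Bw-F(z(t)))$ for $t\in[0,\pi]$, and extend it to an even $2\pi$-periodic function of $t$. Then
\begin{equation}\label{L0}
|L^0(t,w)-L^0(t',w)|\le c(1+|w|^2)|t-t'|^{1/2},\qquad|\nabla_wL^0(t,w)|\le c(1+|w|).
\end{equation}
Let $L(t,w)$ be the mean of $L^0(\cdot,w)$ over $[t,t+\tau^{1/6}]$. The function $L$ satisfies \eqref{L0}, and by \eqref{B} it satisfies \eqref{conv} with the constants $\lm/3$ and $3\Lm$. In addition,
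\begin{equation}\label{L}
|L-L^0|\le c\tau^{1/12}(1+|w|^2),\qquad|\nabla_wL(t,w)-\nabla_wL(t',w)|\le c\tau^{-1/6}(1+|w|)|t-t'|.
\end{equation}
By (H3), \eqref{s1}, and \eqref{L},
\[
J[z^\tau]-J[z]\le\int_0^\pi\big(L(t,p^\tau)-L(t,p)\big)dt+c\tau^{1/12}.
\]
On $(\pi,2\pi)$ the function $p$ is constant. Convexity, integration by parts, \eqref{prim}, and \eqref{L} therefore give
\[
\int_\pi^{2\pi}\big(L(t,p^\tau)-L(t,p)\big)dt\ge\int_\pi^{2\pi}\la\nabla_wL(t,p),p^\tau-p\ra\,dt\ge-c\tau^{1/4-1/6}.
\]
Combining the two estimates, we arrive at
\begin{equation}\label{per}
J[z^\tau]-J[z]\le\int_\T\big(L(t,p^\tau)-L(t,p)\big)dt+c\tau^{1/12}.
\end{equation}

{\bf Step 4:} {\em Gain and loss.} Put $G(t):=\nabla_wL(t,\tilde p(t))$. The lower bound in \eqref{conv} for $L$ gives
\[
L\big(t,p(t+\xi)\big)\ge L\big(t,\tilde p(t)\big)+\la G(t),p(t+\xi)-\tilde p(t)\ra+\frac\lm6|p(t+\xi)-\tilde p(t)|^2.
\]
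Integrate this in $\xi$ against the convolution kernel and then over $t\in\T$. The linear term vanishes. The quadratic term gives $\frac\lm6(\|p\|_0^2-\|\tilde p\|_0^2)\ge\frac\lm6E_z(\tau)$. On the left we shift $t$ by $\xi$ and use \eqref{L0}. The result is
\begin{equation}\label{gain}
\int_\T L(t,\tilde p)\,dt+\frac\lm6E_z(\tau)\le\int_\T L(t,p)\,dt+c\sqrt\tau.
\end{equation}
Next, \eqref{L} yields $\|G(\cdot+\xi)-G\|_0\le3\Lm\|\tilde p(\cdot+\xi)-\tilde p\|_0+c\tau^{-1/6}|\xi|$. Since also $|\hat G_0|\le c$, formula \eqref{doug} shows that $\|G\|_{1/2}\le3\Lm\alpha_2+c\tau^{-1/6}$. The upper bound in \eqref{conv} for $L$, together with \eqref{Gam} and \eqref{q}, gives
\begin{equation}\label{loss}
\int_\T\big(L(t,p^\tau)-L(t,\tilde p)\big)dt\le\|G\|_{1/2}\|q\|_{-1/2}+\frac{3\Lm}2\|q\|_0^2\le(3\sqrt2+3)\Lm\Gamma+c\tau^{1/3}.
\end{equation}
Adding \eqref{per}, \eqref{gain}, and \eqref{loss} proves \eqref{s3}. $\h$

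\section{Regularity of Local Minimizers}

The next theorem says that an arc with a small gap cannot be much cheaper than the minimizer. If $\lm>0$, it also says that an arc with a small gap and a nearly optimal cost cannot oscillate much.

\begin{theorem}{\bf(regularity and stability of local minimizers).}\label{T:reg} Let $\oz$ be an i.l.m.\ for $(P)$ under {\rm(H1)--(H3)}. Then there are $\rho\in(0,\epsilon/4]$ and $R,c>0$ such that the following holds for every $z\in\U(2\rho,2R)$.

{\bf(i)} If $\lm>0$ and $s:=\lm/(400\Lm)$, then
\begin{equation}\label{master}
J[\oz]+c^{-1}\omega(\dot z;\delta)^2\le J[z]+c\big(\delta^{2s}+\Delta[z]/\delta\big)\quad\mbox{for all }\delta\in(0,1].
\end{equation}
In particular, $\omega(\dot\oz;\delta)\le c\delta^s$ for all $\delta\in(0,1]$.

{\bf(ii)} If $\lm\ge0$, $0<\delta\le1/2$, and $\Delta[z]\le\delta$, then $J[\oz]\le J[z]+c/\log(1/\delta)$.

If $\oz$ is a strong local minimizer, then we may take $\rho=\epsilon/4$ and any $R>0$, and $c$ is structural.
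\end{theorem}
{\bf Proof.} We may assume that $\Delta[z]<\infty$. We first choose $\rho$, $R$, and $\tau_1\in(0,\tau_0]$ so that
\begin{equation}\label{adm}
J[\oz]\le J[z^\tau]\quad\mbox{whenever }\ z\in\U(2\rho,2R),\quad\tau\le\tau_1,\quad\Delta[z]\le\tau_1\tau.
\end{equation}
For a strong local minimizer, \eqref{s1} shows that $\rho=\epsilon/4$ and $\tau_1=\tau_0$ work for every $R$. For an i.l.m.\ we take the constants of Theorem~\ref{T:smooth} for $R=1$ and observe that
\[
E_z(\tau)+\Theta_z(\tau)\le2E_{\oz}(\tau)+2\Theta_{\oz}(\tau)+c(\rho+R)^2.
\]
The first two terms on the right tend to zero with $\tau$ by dominated convergence. Thus \eqref{s1} and \eqref{s2} give $z^\tau\in\U(\epsilon,\epsilon)$ once $\rho$, $R$, and $\tau_1$ are small, and \eqref{adm} follows. From now on $c$ may depend on $\tau_1$.

By \eqref{adm} and \eqref{s3} we have
\begin{equation}\label{hole}
J[\oz]-J[z]+\frac\lm6E_z(\tau)\le8\Lm\,\Theta_z(\tau)+c\big(\Delta[z]/\tau+\min\{\tau,1\}^{1/12}\big)
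\end{equation}
for the values of $\tau$ allowed in \eqref{adm}. For all other $\tau>0$, the expression in parentheses is at least $\tau_1$, while the left-hand side is bounded by a structural constant. After enlarging $c$, inequality \eqref{hole} therefore holds for {\em every} $\tau>0$.

To prove (i), we use the elementary inequality
\begin{equation}\label{tan}
\int_b^\infty\frac{\xi^{-2s}}{1+\xi^2}\,d\xi\le\tan(\pi s)\int_b^\infty\frac{\xi^{1-2s}}{1+\xi^2}\,d\xi\quad\mbox{for all }b\ge0.
\end{equation}
For $b=0$ the two integrals equal $\pi/(2\cos\pi s)$ and $\pi/(2\sin\pi s)$, so equality holds. The difference of the two sides has the integrand $\xi^{-2s}(1-\xi\tan\pi s)/(1+\xi^2)$, which is first positive and then negative. This gives \eqref{tan} for every $b$.

Consider the probability measure $dm(\tau):=2s\delta^{2s}\tau^{-1-2s}d\tau$ on $[\delta,\infty)$. Apply \eqref{tan} with $\xi=\tau|n|$ to each term of \eqref{ET} with $n\ne0$. Since $\tan(\pi s)\le4s=\lm/(100\Lm)$, we get
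\[
8\Lm\int\Theta_z\,dm\le\frac\lm{12}\int E_z\,dm.
\]
The function $E_z$ is bounded and nondecreasing. Also $\int\min\{\tau,1\}^{1/12}dm\le2\delta^{2s}$, because $2s\le1/24$. Integrating \eqref{hole} against $m$ thus gives
\[
J[\oz]-J[z]+\frac\lm{12}E_z(\delta)\le c\big(\Delta[z]/\delta+\delta^{2s}\big).
\]
The inequality $\min\{\xi^2,4\}\le5\xi^2/(1+\xi^2)$ implies that $\omega(p;\delta)^2\le5E_z(\delta)$. Hence $\omega(\dot z;\delta)^2\le c(E_z(\delta)+\delta)$ by \eqref{B}, and \eqref{master} follows.

To prove (ii), note that $\int_0^\infty\Theta_z(\tau)\,d\tau/\tau\le\frac\pi2\|p\|_0^2\le c$. Consequently
\begin{equation}\label{good}
\Theta_z(\tau)\le c/\log(1/\delta)\quad\mbox{for some }\tau\in[\delta^{1/2},\delta^{1/4}].
\end{equation}
Substituting this $\tau$ into \eqref{hole} completes the proof. $\h$

\section{Discrete Approximations of Local Optimal Solutions}

Given $\rho$ and $R$, define the discrete optimal value
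\[
V_k:=\inf\big\{J_k[z]\,\big|\;z\in\U(\rho,R)\mbox{ is a discrete process}\big\}.
\]
The minimizer $\oz$ need not be isolated. To approximate it we follow \cite{m95,cm} and consider problem $(P_k)$:
\[
\mbox{minimize }\ J_k[z]+\|\dot z-\dot\oz\|_{L^2}^2\ \mbox{ over the discrete processes }z\in\U(\rho,R)\mbox{ with }z(0)=\oz(0).
\]
We omit the terms of \cite{cm} that involve the initial velocities and the variation of $\dot\ou$, since they presuppose regularity of $\oz$. In infinite dimensions the infimum need not be attained. By an {\em approximate solution} of $(P_k)$ we mean a feasible element whose cost is within $1/k$ of the infimum.

\begin{theorem}{\bf(dimension-free error estimates).}\label{T:main} Let $\oz$ be an i.l.m.\ for $(P)$ under {\rm(H1)--(H3)}. Then there are $\rho,R,c>0$ and $k_0\in\N$ such that the following holds for both schemes and all $k\ge k_0$.

{\bf(i)} If $\lm>0$ and $\gamma:=\lm/(1600\Lm)$, then $(P_k)$ is feasible, and each of its approximate solutions $\oz^k$ satisfies
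\begin{equation}\label{rate}
|V_k-J[\oz]|+\|\oz^k-\oz\|_W\le ck^{-\gamma}.
\end{equation}

{\bf(ii)} If $\lm\ge0$, then $|V_k-J[\oz]|\le c/\log k$.

If $\oz$ is a strong local minimizer, then we may take $\rho=\epsilon/4$ and any $R$ above a structural threshold, and $c,k_0$ are structural.
\end{theorem}
{\bf Proof.} Take $\rho$ and $R$ from Theorem~\ref{T:reg}, and let $z\in\U(\rho,R)$ be a discrete process. For large $k$, the arc $\hat z$ of Proposition~\ref{P:gap} lies in $\U(2\rho,2R)$ and satisfies $\Delta[\hat z]\le ch$ and $J[\hat z]\le J_k[z]+c\sqrt h$. Apply Theorem~\ref{T:reg} to $\hat z$, with $\delta=\sqrt h$ in (i) and $\delta=ch$ in (ii). This gives the lower bounds
\begin{equation}\label{low}
J_k[z]\ge J[\oz]-ch^s\ \mbox{ if }\lm>0,\qquad J_k[z]\ge J[\oz]-c/\log k\ \mbox{ if }\lm\ge0.
\end{equation}

Let $\lm>0$. Since $\omega(\dot\oz;h)\le ch^s$, Theorem~\ref{T:feas} provides a discrete process $z^k$ with $z^k(0)=\oz(0)$ and $\|z^k-\oz\|_W\le ch^{s/2}$. For large $k$ it is feasible for $(P_k)$, and $J_k[z^k]\le J[\oz]+ch^{s/2}$. Together with \eqref{low}, this gives $|V_k-J[\oz]|\le ch^{s/2}$ and
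\[
\|\dot\oz^k-\dot\oz\|_{L^2}^2\le J_k[z^k]+\|\dot z^k-\dot\oz\|_{L^2}^2+1/k-J_k[\oz^k]\le ch^{s/2}.
\]
As $\oz^k(0)=\oz(0)$ and $\gamma=s/4$, we obtain \eqref{rate}.

For the upper bound in (ii), choose $\tau$ by \eqref{good} with $z=\oz$ and $\delta=h$. For large $k$, Theorem~\ref{T:smooth} gives a process $\oz^\tau$ with
\[
J[\oz^\tau]\le J[\oz]+c/\log k,\qquad\omega(\dot\oz^\tau;h)\le ch^{1/4},\qquad\|\oz^\tau-\oz\|_\infty\le ch^{1/16}.
\]
Theorem~\ref{T:feas} yields a discrete process $z^k$ with $\|z^k-\oz^\tau\|_W\le ch^{1/8}$, and so $J_k[z^k]\le J[\oz]+c/\log k$. It remains to check that $z^k\in\U(\rho,R)$. By \eqref{s2}, the norm $\|\dot\oz^\tau-\dot\oz\|_{L^2}$ tends to zero, which suffices for an i.l.m. This norm is also bounded by a structural constant independent of $R$. For a strong local minimizer we let $R$ exceed that constant by at least one, and then $k_0$ is structural. $\h$

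\medskip
If $\oz$ is a global minimizer and (H2), (H3) hold on bounded sets of $z$, then $\epsilon$ is arbitrary. In this case $\U(\rho,R)$ can be chosen to contain any given bounded set of arcs.

We turn to $(P^r)$. Its discrete problems are defined as above, with the additional constraints $|u_j|=r$ for $j=0,\ldots,k$. We impose a transversality condition, in which $\oy:=\bar x-\ou$.

\medskip
{\bf(H4)} There are $\nu\in(0,1]$ and a ${\cal C}^2$ function $d\colon[0,T]\to X$ such that, for all $t$, we have $|d(t)|\le1$, $\la\ou(t),d(t)\ra\ge\nu r$, and
\[
N\big(y+\alpha d(t);C\big)=N(y;C)\quad\mbox{whenever }|y-\oy(t)|\le\epsilon\mbox{ and }|\alpha|\le\epsilon.
\]

For a polyhedron $C$, condition (H4) holds with small $\epsilon$ as soon as $\ou(t)$ never lies in the span of the normals active at $\oy(t)$. Indeed, for each $t_0$ choose a unit vector that is orthogonal to these normals and has a positive product with $\ou(t_0)$. Near $t_0$ this product stays bounded away from zero, and the constraints inactive at $t_0$ keep a positive margin. Patch finitely many such vectors by a smooth partition of unity. Then at each $t$, every constraint either has a uniform margin or has its normal orthogonal to $d(t)$.

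Some such condition is necessary for the explicit scheme. Take $C=(-\infty,0]\subset\R$, $f\equiv-1$, $x_0=0$, $r=1$, and $T=\pi$. Then $u\equiv1$ and $x(t)=\min\{t,1\}$ are feasible. A discrete process must have $x_j=j\pi/k$ until it meets the value $1$ exactly. This never happens, so there is no feasible discrete process for any $k$. In particular, the normalization of the discrete controls in the proof of \cite[Theorem~3.1]{cm} needs an extra assumption.

\begin{theorem}{\bf(the norm constraint).}\label{T:sphere} Let $\oz$ be an i.l.m.\ for $(P^r)$ under {\rm(H1)--(H4)}, and put $\gamma:=10^{-5}\nu^2\lm/\Lm$. Then assertions {\rm(i)} and {\rm(ii)} of Theorem~{\rm\ref{T:main}} hold for $(P^r)$ with this $\gamma$ and suitable $\rho,R,c,k_0$. If $\lm>0$, then also $\omega(\dot\oz;\delta)\le c\delta^\gamma$ for $\delta\in(0,1]$. For a strong local minimizer the constants are structural, where dependence on $r$, $\nu$, and $\|d\|_{{\cal C}^2}$ is now allowed.
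\end{theorem}
{\bf Proof.} For $u$ close to $\ou(t)$, the equation $|u-\psi d(t)|=r$ has the small root
\[
\psi(t,u):=\frac{|u|^2-r^2}{\la u,d(t)\ra+\sqrt{\la u,d(t)\ra^2-|d(t)|^2(|u|^2-r^2)}}.
\]
On a tube of small structural radius, the reciprocal of the denominator, the function $\psi$, and its first derivatives are bounded and Lipschitz continuous with structural constants. On this tube we may also assume that $|\psi|\le\epsilon$ and $|\nabla_u\psi|=r/\la u-\psi d,d\ra\le2/\nu$.

For an arc $z$ in the tube put
\[
Sz:=\big(x,\,u-\psi(\cdot,u)d,\,a\big),\qquad J^\sharp[z]:=J[Sz]+\frac\lm2\int_0^T\Big|\frac{d}{dt}\psi\big(t,u(t)\big)\Big|^2dt.
\]
The map $S$ fixes the arcs with $|u|\equiv r$. It is Lipschitz continuous for $\|\cdot\|_\infty$, and on $W$-bounded sets also for $\|\cdot\|_W$. By (H4), it maps processes to feasible processes of $(P^r)$. Hence $\oz$ is a local minimizer of the same type, with a smaller structural radius, for the problem $(P^\sharp)$ of minimizing $J^\sharp$ {\em without} the norm constraint.

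The functional $J^\sharp$ has the form \eqref{cost} and satisfies (H3). For $q\in X$ and $b:=\la\nabla_u\psi,q\ra$ we have
\[
\tfrac12|q|^2\le|q-bd|^2+b^2\le13\nu^{-2}|q|^2.
\]
Therefore its integrand satisfies (H2) with the constants $\lm/2$ and $13\Lm/\nu^2$. Theorem~\ref{T:reg} for $(P^\sharp)$ now gives the regularity of $\oz$, and \eqref{low} holds for $(P^\sharp)$. The corresponding exponent is $s=\nu^2\lm/(10400\Lm)\ge4\gamma$.

Let $z\in\U(\rho,R)$ be a discrete process with $|u_j|=r$. On $I_j$ the function $\chi:=|u|^2-r^2$ equals $-(t-t_j)(t_{j+1}-t)|\dot u|^2$, and $h|\dot u|^2\le\|\dot u\|_{L^2}^2\le c$. Thus $|\chi|\le ch$ and $|\dot\chi|\le c\sqrt h\,|\dot u|$. It follows that $\|\psi(\cdot,u)\|_W\le c\sqrt h$ and $|J^\sharp[z]-J[z]|\le c\sqrt h$. By Proposition~\ref{P:gap}, the bounds \eqref{low} hold also for the original cost $J_k$.

For the upper bounds, let $z$ be the process $\oz$ or $\oz^\tau$ used in the proof of Theorem~\ref{T:main} for $(P^\sharp)$, and put $z^*:=Sz$. Then $J[z^*]\le J^\sharp[z]$, and $\omega(\dot z^*;h)\le c(\omega(\dot z;h)+\sqrt h)$ by the chain rule. Let $z^k$ approximate $z^*$ as in Theorem~\ref{T:feas}. By (H4), the piecewise affine interpolant of $Sz^k$ is a discrete process with $|u_j|=r$ and with the initial value $z^*(0)$. Interpolation does not increase $\|\cdot\|_W$, and $Sz^*=z^*$. So the distance from this interpolant to $z^k$ is at most
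\[
\|Sz^k-z^k\|_W\le c\|z^k-z^*\|_W.
\]
The proof of Theorem~\ref{T:main} can now be completed with this interpolant in place of $z^k$. $\h$

\begin{corollary}{\bf(uniform convexity in the control velocities only).} In the setting of Theorem~{\rm\ref{T:main}} or Theorem~{\rm\ref{T:sphere}}, let $\lm>0$, but weaken the lower bound in \eqref{conv} to $\frac\lm2(|q_u|^2+|q_a|^2)$ for $q=(q_x,q_u,q_a)$. Then $\omega(\dot\oz;\delta)\le c\delta^{\gamma/5}$ for $\delta\in(0,1]$, and \eqref{rate} holds for the catching-up scheme with the exponent $\gamma/5$.
\end{corollary}
{\bf Proof.} Add $\frac\lm2\la\dot x+f(x,a),\dot x-\dot u\ra=-\frac\lm2\la\eta,\dot y\ra$ to $\ell$. The new integrand satisfies (H3), and it satisfies (H2) with the constants $\lm/2$ and $5\Lm/2$. By Proposition~\ref{P:triple} the cost of each process is unchanged, which gives the regularity of $\oz$. For $\iota=1$ we have $\la\eta_j,y_{j+1}-y_j\ra\ge0$, so the new discrete cost does not exceed $J_k$. Hence \eqref{low} holds for $J_k$ with $s/5$ in place of $s$. The rest of the proof of \eqref{rate} uses only the regularity of $\oz$ and the Lipschitz continuity of $J$. $\h$

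\section{Examples Showing Sharpness}

We construct a chain of planar sweeping processes in which each pair of links doubles the frequency of a signal. Doubling by repeated folding is familiar from the Klee--Minty cube \cite{km}. The additional feature here is that the normal reaction restores the amplitude of the signal after each fold, so that damping it gradually does not pay.

\begin{theorem}{\bf(sharpness of the rates).}\label{T:sharp} For each $n\in\N$ there are problems $(P)$ with $X=\R^{4n}$, a cone $C$ isometric to an orthant, $f=0$, $T=\epsilon=1$, and convex quadratic costs that have a unique global minimizer $\oz$ and the following properties, where $k:=2^{n+1}$.

{\bf(i)} Given $\beta\in(0,1]$, the problem can be chosen so that $\lm>0$, $\Lm/\lm\le2\cdot10^5/\beta$, and the numbers $\lm,\Lm,M$ and the bound for $\|\oz\|_W$ depend only on $\beta$. We have
\begin{equation}\label{rough}
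\omega(\dot\oz;2/k)\ge k^{-\beta}\quad\mbox{and}\quad\|\dot z-\dot\oz\|_{L^2}^2\ge k^{-2\beta}/2
\end{equation}
for every piecewise affine arc $z$ with at most $k/4$ pieces. Each scheme with $k$ steps has a discrete process $z$ with $\|z-\oz\|_W\le4k^{-\beta}$ and $J_k[z]\le J[\oz]-\beta k^{-2\beta}/400$. Moreover, a single problem in $\ell^2$ with the same constants satisfies \eqref{rough} for all $n$.

{\bf(ii)} The problem can be chosen so that $\lm=0$ and $\Lm,M,\|\oz\|_W$ are bounded by absolute constants. Each scheme with $k$ steps has a discrete process $z$ with $\|z-\oz\|_W\le\sqrt{2/n}$ and $J_k[z]\le J[\oz]-1/(128\log_2k)$.
\end{theorem}
{\bf Proof.} Let $A=\{0\}$ and $x_0=0$. Let $C$ be the product of $2n$ copies of the quadrant $\{(w,\zeta)\in\R^2\,|\;\zeta\ge|w|\}$. For $i=1,\ldots,2n$, denote the components of $y$ by $(w_i,\zeta_i)$ and those of $\eta$ by $(\sigma_i,-m_i)$. The inclusion $\eta\in N(y;C)$ means the following for each quadrant. In its interior, $\sigma_i=m_i=0$. On its two open edges, $m_i\ge0$ and $\sigma_i=m_i\sgn w_i$. At its vertex, $|\sigma_i|\le m_i$.

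For $i\ge0$, put $\theta_i:=2^{-\beta i/2}$ in case (i) and $\theta_i:=(2n)^{-1/2}$ in case (ii). Define the {\em output} of link $i$ by $o_i:=\dot\zeta_i$ for odd $i$ and $o_i:=\sigma_i$ for even $i\ge2$, and put $o_0:=\theta_0$. Let
\[
\Psi:=\sum_{i=1}^{2n}\big((\dot w_i-o_{i-1})^2+(m_i-\theta_i)^2\big),\qquad Q_i:=7(\sigma_i^2-m_i^2)+b_i(\dot\zeta_i^2-\dot w_i^2),
\]
where $b_i:=3$ for odd $i$ and $b_i:=1$ for even $i$. With $\mu:=\beta/1300$, the running costs are
\[
\ell:=\Psi+\mu\sum_iQ_i\ \mbox{ in case (i)},\qquad\ell:=\Psi+\tfrac1{32}(\sigma_{2n}^2-m_{2n}^2)\ \mbox{ in case (ii)}.
\]
They are quadratic polynomials in $p=B^{-1}\dot z$. The endpoint cost is $\varphi:=|u(0)-\ou(0)|^2$, where $\oz$ is defined in Step~3.

{\bf Step 1:} {\em Convexity.} In case (ii), convexity and the bounds for $\Lm$ and $M$ are clear, since $\sum_i\theta_i^2\le2$. In case (i), the inequality $\dot w_i^2\le2o_{i-1}^2+2(\dot w_i-o_{i-1})^2$ and the choice of the weights give
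\begin{equation}\label{Q}
\sum_{i\ge j}Q_i\ge\sum_{i\ge j}(\sigma_i^2+\dot\zeta_i^2)-6o_{j-1}^2-\sum_{i\ge j}\big(7m_i^2+6(\dot w_i-o_{i-1})^2\big)\quad\mbox{for all }j\ge1.
\end{equation}
Let $\Psi^0$ and $\ell^0$ be the homogeneous quadratic parts of $\Psi$ and $\ell$, obtained by setting all $\theta_i$ to zero. Then \eqref{Q} with $j=1$ yields $\ell^0\ge(1-7\mu)\Psi^0+\mu\sum_i(\sigma_i^2+\dot\zeta_i^2)$. We also have $\Psi^0\le2|p|^2$ and $|p|^2\le2\Psi^0+3\sum_i(\sigma_i^2+\dot\zeta_i^2)$. Hence $\frac\mu3|p|^2\le\ell^0\le3|p|^2$. By \eqref{B}, condition (H2) holds with $\lm=2\mu/9$ and $\Lm=18$, so that $\Lm/\lm=105300/\beta$. The constant $M$ depends only on $\beta$, because
\begin{equation}\label{tail}
\sum_{i\ge j}\theta_i^2\le2\theta_j^2/\beta\quad\mbox{for all }j\ge0.
\end{equation}

{\bf Step 2:} {\em Every process satisfies $\ell\ge\Psi/2$ a.e.} Call link $i$ {\em running} at time $t$ if $|\sigma_i|=m_i$ and $|\dot\zeta_i|=|\dot w_i|$. The derivative of an absolutely continuous function vanishes a.e.\ on its zero set. Applying this to $w_i$ and $\zeta_i\pm w_i$, we see that for a.e.\ $t$ every link is running, or has $m_i=0$, or has $\dot w_i=0$. Fix such a $t$. If all links are running, then $\ell=\Psi$.

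Otherwise let $j$ be the first link that is not running, and let $j'\ge0$ be the even member of $\{j-1,j-2\}$. Each residual in $\Psi$ is at most $\sqrt\Psi$ in absolute value. Since the links before $j$ are running, $|o_{j-1}|$ differs from $\theta_{j'}$ by at most $2\sqrt\Psi$. Note that $\theta_j\le\theta_{j'}\le2\theta_j$. If $m_j=0$, then $\theta_j\le\sqrt\Psi$. If $\dot w_j=0$, then $|o_{j-1}|\le\sqrt\Psi$. In either case
\[
\theta_j\le3\sqrt\Psi\quad\mbox{and}\quad|o_{j-1}|\le8\sqrt\Psi.
\]
In case (ii) this gives $m_{2n}^2\le16\Psi$, and so $\ell\ge\Psi/2$. In case (i) we have $Q_i=0$ for $i<j$. By \eqref{Q}, \eqref{tail}, and $m_i^2\le2\theta_i^2+2(m_i-\theta_i)^2$,
\[
-\sum_iQ_i\le384\Psi+14\Psi+252\Psi/\beta\le650\Psi/\beta.
\]
Again $\ell\ge\Psi/2$.

{\bf Step 3:} {\em The minimizer.} Define $\oz$ by induction on $i$. Let $w_i$ be the primitive of $o_{i-1}$ with mean zero on $[0,1]$, and put
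\[
\zeta_i:=|w_i|,\qquad m_i:=\theta_i,\qquad\sigma_i:=\theta_i\sgn w_i.
\]
Write ${\sf s}_l(t):=\sgn\sin(2^l\pi t)$ and ${\sf c}_l(t):=\sgn\cos(2^l\pi t)$. For $l\ge1$, the mean-zero primitives of ${\sf s}_l$ and ${\sf c}_l$ have the signs $-{\sf c}_l$ and ${\sf s}_l$, respectively, and ${\sf s}_l{\sf c}_l={\sf s}_{l+1}$. Starting from $w_1=\theta_0(t-1/2)$, we obtain
\begin{equation}\label{waves}
o_{2l-1}=\pm\theta_{2l-2}\,{\sf s}_l,\qquad o_{2l}=\sigma_{2l}=\pm\theta_{2l}\,{\sf c}_l\quad\mbox{a.e.},\qquad l=1,\ldots,n.
\end{equation}
The resulting arc is a process, and $\|\oz\|_W^2$ is at most an absolute multiple of $\sum_i\theta_i^2$. All its links are running and $\Psi=0$. Thus $J[\oz]=0$, and $\oz$ is a global minimizer by Step~2.

Any minimizer has $y(0)=\oy(0)$ and $\Psi=0$ a.e. Then $m_i=\theta_i>0$, which forces $\zeta_i=|w_i|$. The functions $w_i$ constructed above have finitely many zeros, so induction on $i$ shows that this minimizer equals $\oz$.

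{\bf Step 4:} {\em Lower bounds.} In case (i) we have $k^{-\beta}\le\theta_{2n}\le2k^{-\beta}$. By \eqref{waves}, one component of $\dot{\bar x}$ equals $\pm\theta_{2n}{\sf c}_n$. It changes sign under the shift by $2^{-n}=2/k$, which gives the first inequality in \eqref{rough}. On each of the $2^n$ dyadic intervals of length $2^{-n}$, this component takes the two values $\pm\theta_{2n}$ on sets of equal measure. An arc with at most $2^{n-1}=k/4$ affine pieces has constant velocity on at least half of these intervals. This gives the second inequality. All the arguments so far apply without change to the infinite chain in $\ell^2$.

Finally, consider the mesh with $k=2^{n+1}$ steps in either case. All zeros and break points of the functions $w_i$ are mesh points, so $\oz$ is a discrete process for both schemes. At the odd nodes the last link is at its vertex. We may therefore replace $\sigma_{2n}$ by $0$ on the $k/2$ intervals $I_j$ with $j+\iota$ odd, keeping $y$ and all other components of $\eta$. The resulting arc $z$ is a discrete process with $z(0)=\oz(0)$ and $\|z-\oz\|_W\le2\theta_{2n}$. We still have $\Psi=0$, since $\sigma_{2n}$ does not enter $\Psi$. Hence $J_k[z]=-\frac72\mu\theta_{2n}^2$ in case (i) and $J_k[z]=-1/(128n)$ in case (ii). These values satisfy the claimed bounds. $\h$

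\medskip
For large $n$ the discrete processes just constructed lie in any fixed set $\U(\rho,R)$. Thus, for large $\Lm/\lm$, no uniform estimate of the regularity, of the value error, or of the $W^{1,2}$ error can have an exponent larger than an absolute multiple of $\lm/\Lm$. For $\lm=0$, no uniform value estimate can be $o(1/\log k)$. In case (i) the variation of $\dot{\bar x}$ is at least $2^{(1-\beta)n}$. So for $\beta<1$, estimates that rely on this variation deteriorate exponentially with the dimension.

\section{Concluding Remarks}

For problem $(P)$ under (H1)--(H3) with $\lm>0$, optimality supplies enough regularity to make the method of discrete approximations quantitative. The uniform exponent is governed by the condition number of the cost alone. We have determined its order but not its value, and the absolute constants in Theorems~\ref{T:main} and \ref{T:sharp} are far apart. Better rates for a fixed set $C$ or for special costs are not excluded.

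The proofs use the freedom to move $u$ in all directions, which (H4) restores for the norm constraint. They do not cover endpoint constraints, general constraints on the controls, nonconvex sets, or costs that are nonconvex in the velocities. We do not know whether an algebraic dimension-free rate holds for the catching-up approximation of $(P^r)$ without (H4).

\end{document}
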